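# Exact joint chance constraints in stochastic MPC with bounded parametric uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only two moments of the noise are known, stochastic model predictive control (MPC) usually enforces a joint chance constraint through a Chebyshev ellipsoid or Boole's inequality. Arcari, Iannelli, Carron and Zeilinger proved recursive feasibility and closed-loop constraint satisfaction for such a scheme, for linear systems with a constant unknown parameter in a polytope. For the same policies, a fixed gain plus a planned offset, we replace their sufficient conditions by a necessary and sufficient one. We show that this condition is convex at every probability level in $(0,1)$, under arbitrary noise correlation. The key is an analogue of Ehrhard's inequality: if $\varphi(b)$ is the largest probability that a random vector with given mean and nonzero covariance violates $y\le b$, then $\sqrt{(1-\varphi)/\varphi}$ is concave where $\varphi<1$. The exact scheme is semi-infinite. Under pointwise stability, bounded variances, bounded constraint sets and a strictly admissible origin, a finite version is feasible on $1-\varepsilon$ times the largest region of this policy class. For stable models, martingale difference noise and quadratic costs, one more family of convex constraints gives an average cost bound with no mismatch term.

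## I. Introduction

Chance constraints let a predictive controller operate under disturbances that are unbounded or known only through a few statistics. They are enforced by tightening the constraints on a nominal prediction. Any excess in the tightening shrinks the operating region, and it can leave no feasible state at all. The difficulty grows when several inequalities must hold jointly and the model is itself uncertain.

Arcari et al. [1] treat this setting by combining indirect feedback [2] with homothetic tubes [3]. Their Theorem 1 gives recursive feasibility and closed-loop chance constraint satisfaction, assuming a common quadratic Lyapunov function and an invariant terminal set. The tightening applies Chebyshev's or Boole's inequality to one covariance bound valid for all parameters. Later work optimizes the feedback or the risk allocation for a known model [4], [5], or treats risk-averse constraints [6]. For uncertain models, multi-step predictors reduce conservatism under bounded disturbances [7], and learning under linear chance constraints is possible for Gaussian noise [8]. These results do not make the joint two-moment constraints of [1] exact.

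Our approach is to work with the set of all valid tightenings and to prove that it is convex (Theorem 1). This yields a scheme with the guarantees of [1, Thm. 1] that needs neither of the two assumptions above. It is feasible exactly when some offset sequence of the chosen length meets the chance constraints. If the first disturbance is not deterministic, its tightenings also contain every safe, measurement-independent set of offset sequences with a common first input (Theorem 2). Under Assumptions 1 and 2 below, a finite version loses an arbitrarily small fraction of the feasible region (Theorem 3). For martingale difference noise and quadratic costs, an added constraint removes the mismatch terms that appear in [1, Thm. 2] (Theorem 4).

The work closest to Theorem 1 concerns distributionally robust optimization. For a fixed polyhedron, the worst-case probability follows from moment duality [9] and is the value of a semidefinite program [10]. Convexity in the decision variables is known for one inequality [11] and for a two-sided pair [12]. For general joint constraints, Zymler, Kuhn and Rustem [13] give an exact description that is bilinear in the decisions and in auxiliary scalings. Convex descriptions exist for other moment information, such as positively homogeneous dispersion measures or a single moment constraint [14], [15]. We know of no earlier convexity proof for a general polyhedron with prescribed mean and covariance. The Gaussian counterparts are the theorems of Prékopa [16] and Ehrhard [17].

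Section II states the problem and Section III constructs the controller. Section IV analyzes the closed loop, and Section V compares it with [1] on two examples. Theorem 1 is proved in the Appendix.

### Notation

Vector inequalities are componentwise, so $y\not\le b$ means that $y_j>b_j$ for some $j$. The vector of ones is $\mathbf 1$, and $S_j$ is row $j$ of a matrix $S$. Norms are Euclidean or spectral, $\mathbb B$ is the closed unit ball, and $\delta_c$ is the point mass at $c$.

## II. Problem formulation

Consider
$$x_{k+1}=A(\theta^\star)x_k+B(\theta^\star)u_k+w_k, \tag{1}$$
with measured state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$ and deterministic $x_0$. The matrices are affine in the parameter, whose constant true value $\theta^\star$ lies in a known polytope $\Theta\subset\mathbb R^{n_\theta}$. The noise has mean zero and known covariances $\mathbb E[w_kw_l^\top]$. Let $\mathcal W$ be the set of all noise laws with these moments.

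The task runs over $\mathbb T=\{k\in\mathbb N_0:k\le T\}$, where $T=\infty$ is allowed. Let $\mathcal X=\{x:Fx\le\mathbf 1\}$, $\mathcal U=\{u:Gu\le\mathbf 1\}$ and $p_x,p_u\in(0,1)$. We require
$$\Pr(x_k\in\mathcal X)\ge p_x,\qquad \Pr(u_k\in\mathcal U)\ge p_u,\qquad k\in\mathbb T, \tag{2}$$
for every $\theta^\star\in\Theta$ and every law in $\mathcal W$.

As in [1], we fix a gain $K$ and apply $u_k=Kx_k+v_k$. With $A_{CL}(\theta)=A(\theta)+B(\theta)K$, define
$$\begin{aligned}z_{k+1}(\theta)&=A_{CL}(\theta)z_k(\theta)+B(\theta)v_k,& z_0(\theta)&=x_0,\\ e_{k+1}(\theta)&=A_{CL}(\theta)e_k(\theta)+w_k,& e_0(\theta)&=0.\end{aligned} \tag{3}$$
Then $x_k=z_k(\theta^\star)+e_k(\theta^\star)$. Put $(C^x,D^x)=(F,0)$ and $(C^u,D^u)=(GK,G)$. For $a\in\{x,u\}$, let
$$\bar y^a_k(\theta)=C^az_k(\theta)+D^av_k,\qquad \Sigma^a_k(\theta)=\operatorname{Var}[C^ae_k(\theta)].$$
The events in (2) are
$$\bar y^a_k(\theta^\star)+C^ae_k(\theta^\star)\le\mathbf 1. \tag{4}$$

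A *plan* is a deterministic sequence $(v_k)_{k\in\mathbb T}$. It is *admissible* for $x_0$ if it satisfies (2). Let $\mathcal X_{\max}$ be the set of initial states that have an admissible plan.

Under indirect feedback the constraints do not depend on the measurements, which only select among the permitted inputs. Accordingly, for a given $x_0$, we call a nonempty set $\mathcal S$ of plans *safe* if (2) holds for every causal controller whose offset sequence always lies in $\mathcal S$.

The following assumptions are not used in Theorems 1 and 2.

**Assumption 1.** $A_{CL}(\theta)$ is Schur stable for each $\theta\in\Theta$, and $\sup_k\mathbb E\|w_k\|^2<\infty$.

**Assumption 2.** The sets $\mathcal X$ and $\mathcal U$ are bounded. There is $\eta\in(0,1]$ such that $\Pr(C^ae_k(\theta)\le(1-\eta)\mathbf 1)\ge p_a$ for all $a$, all $k\in\mathbb T$, all $\theta\in\Theta$ and all laws in $\mathcal W$.

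## III. Convex formulation of exact joint chance constraints

We first describe all valid tightenings and then use them to state the MPC problem.

### A. Stochastic error tube

For $b\in\mathbb R^q$ and a covariance matrix $\Sigma$, define
$$\varphi(b;\Sigma)=\sup\{\Pr(y\not\le b):\mathbb Ey=0,\ \operatorname{Var}[y]=\Sigma\},\qquad \kappa(b;\Sigma)=\sqrt{\frac{1-\varphi(b;\Sigma)}{\varphi(b;\Sigma)}}. \tag{5}$$
With $\kappa_a=\sqrt{p_a/(1-p_a)}$, the set of *valid margins* is
$$\mathcal B^a_k(\theta)=\{b:\varphi(b;\Sigma^a_k(\theta))\le1-p_a\}=\{b:\kappa(b;\Sigma^a_k(\theta))\ge\kappa_a\}. \tag{6}$$
By Lemma 1 in the Appendix, $b$ is valid if and only if $\Pr(C^ae_k(\theta)\le b)\ge p_a$ for every law in $\mathcal W$. Increasing a valid margin keeps it valid. If the covariance is zero, (6) is the nonnegative orthant.

**Theorem 1.** *(Concavity of the two-moment bound)* Let $\Sigma\succeq0$ be nonzero. If $\varphi(b^0;\Sigma)<1$ and $\varphi(b^1;\Sigma)<1$, then
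$$\kappa\big((1-t)b^0+tb^1;\Sigma\big)\ge(1-t)\,\kappa(b^0;\Sigma)+t\,\kappa(b^1;\Sigma),\qquad t\in[0,1]. \tag{7}$$
Moreover, $\varphi(b;\Sigma)<1$ implies $b\ge0$ and
$$\kappa(b+s\mathbf 1;\Sigma)\ge\kappa(b;\Sigma)+s/\sqrt{\operatorname{tr}\Sigma},\qquad s\ge0. \tag{8}$$
Every set $\mathcal B^a_k(\theta)$ is closed and convex.

*Proof.* See Appendix VII-A. ∎

For one inequality, Cantelli's bound gives $\kappa(b;\sigma^2)=b/\sigma$ for $b>0$. Equality then holds in (7), so the inequality is sharp.

**Remark 1. Computation.** One semidefinite program evaluates $\varphi(b;\Sigma)$ [10]. The corresponding extremal ellipsoid and law give the explicit cutting plane (17). We do not know whether (6) has a compact semidefinite representation. However, if $\Sigma^a_k(\theta)=SS^\top$ with $S$ of full column rank, the semidefinite representable set
$$\{b:\ \exists L\succ0,\ \operatorname{tr}L^{-2}\le1-p_a,\ \|LS_j^\top\|\le b_j\ \text{for all }j\} \tag{9}$$
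lies between $p_a^{-1/2}\mathcal B^a_k(\theta)$ and $\mathcal B^a_k(\theta)$; see Appendix VII-A. At $p_a=0.9$ it inflates margins by less than $6\%$, in every dimension.

### B. Chance constraint reformulation

For a plan, $\bar y^a_k(\theta)$ is deterministic. By (4) and (6), the plan is admissible if and only if
$$\mathbf 1-\bar y^a_k(\theta)\in\mathcal B^a_k(\theta)\qquad\text{for all }a,\ k\in\mathbb T,\ \theta\in\Theta. \tag{10}$$
In closed loop, $\bar y^a_k(\theta)$ is correlated with the error. We therefore use (10) once, to select margins, and keep those margins fixed afterwards.

### C. Final problem

The design parameters are a horizon $N\ge1$, a tail length $M$, a set of models $\Theta^\circ\subseteq\Theta$ and a back-off $\beta\ge0$. The *exact scheme* has $\Theta^\circ=\Theta$, $M=\infty$ and $\beta=0$. A finite $M$ is used only under Assumption 2.

*Initialization.* Choose a plan with $v_k=0$ for $k\ge N$ such that
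$$(1-\beta)\mathbf 1-\bar y^a_k(\theta)\in\mathcal B^a_k(\theta)\qquad\text{for all }a,\ \theta\in\Theta^\circ,\ k\in\mathbb T,\ k<N+M. \tag{11}$$
Then fix margins $b^a_k(\theta)\in\mathcal B^a_k(\theta)$ for $\theta\in\Theta^\circ$. They must not exceed the vector in (11) for $k<N+M$, or $(1-\eta)\mathbf 1$ for later $k$. These upper bounds are themselves valid, and smaller valid margins leave more room online.

*Online problem.* At time $k$, with $\mathbf v=(v_{0|k},\dots,v_{N-1|k})$ and $v_{i|k}=0$ for $i\ge N$, solve
$$\begin{aligned}\min_{\mathbf v}\quad& J_k(x_k,\mathbf v)\\ \text{s.t.}\quad& z_{0|k}(\theta)=z_k(\theta),\quad z_{i+1|k}(\theta)=A_{CL}(\theta)z_{i|k}(\theta)+B(\theta)v_{i|k},\\ & C^az_{i|k}(\theta)+D^av_{i|k}\le(1-\beta)\mathbf 1-b^a_{k+i}(\theta),\end{aligned} \tag{12}$$
for all $a$, all $\theta\in\Theta^\circ$ and all $0\le i<N+M$ with $k+i\in\mathbb T$. Apply $v_k=v_{0|k}$.

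The states $z_k(\theta)$ are known from (3), and the constraints with $i\ge N$ act as a terminal set. The cost is arbitrary. It may be the expected cost of [1], evaluated at any parameter estimate. The results below hold for every feasible choice of $\mathbf v$ that is a measurable function of the measurements.

## IV. Analysis of closed-loop properties

We treat the exact scheme first, then a finite version, and finally the average cost.

### A. Recursive feasibility and closed-loop properties

**Theorem 2.** *(Recursive feasibility, chance constraint satisfaction and exactness)* Consider the exact scheme with any gain $K$.

(i) The pairs $(x_0,\mathbf v)$ satisfying (11) form a convex set. The initialization is feasible if and only if $x_0$ has an admissible plan that vanishes from time $N$ on.

(ii) If the initialization is feasible, then (12) is feasible at every $k\in\mathbb T$ for every noise realization, and the closed loop satisfies (2).

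(iii) Suppose $\operatorname{Var}[w_0]\ne0$. A nonempty set $\mathcal S$ of plans with a common first input is safe if and only if there are margins $b^a_k(\theta)\in\mathcal B^a_k(\theta)$ such that every plan in $\mathcal S$ satisfies $\bar y^a_k(\theta)\le\mathbf 1-b^a_k(\theta)$ for all $a,k,\theta$.

*Proof.* (i) For the exact scheme, (11) is (10). Each $\bar y^a_k(\theta)$ is linear in $(x_0,\mathbf v)$, so convexity follows from Theorem 1.

(ii) The initial plan is feasible for (12) at $k=0$. Shifting a feasible sequence and appending zero reproduces the same nominal trajectories, so feasibility propagates. Hence $\bar y^a_k(\theta^\star)\le\mathbf 1-b^a_k(\theta^\star)$ for every realization. A violation of (4) then forces $C^ae_k(\theta^\star)\not\le b^a_k(\theta^\star)$, which has probability at most $1-p_a$.

(iii) Sufficiency follows as in (ii). For necessity, fix $a,k,\theta$ and put $b=\mathbf 1-\sup_{\mathcal S}\bar y^a_k(\theta)$ componentwise, allowing entries $-\infty$. Suppose that some law in $\mathcal W$ gives
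$$\Pr(C^ae_k(\theta)\not\le b)>1-p_a. \tag{13}$$
We show that $\mathcal S$ is not safe. For $k=0$ this is immediate, because $e_0=0$ and all plans share $\bar y^a_0$.

For $k\ge1$, write the stacked vector $(w_0,\dots,w_{k-1})$ as $\Xi\xi$. Here $\Xi$ has full column rank $r$, and $\xi$ has mean zero and covariance $I_r$. By Carathéodory's theorem we may take $\xi$ finitely supported, without changing these moments or the probability in (13).

Now replace $\xi$ by $O\xi$, where $O$ is a rotation. The moments are unchanged. For $O$ near the identity (13) persists, since it involves finitely many strict inequalities.

We can choose such an $O$ so that distinct atoms have distinct values of $w_0$. Indeed, the first block row $\Xi_0$ of $\Xi$ is nonzero, so $O=1$ works if $r=1$. If $r\ge2$ and $\xi\ne\xi'$, the map $O\mapsto\Xi_0O(\xi-\xi')$ is analytic and not identically zero on the connected group $SO(r)$. Its zero set is therefore nowhere dense, and there are only finitely many pairs of atoms. Lemma 1 extends the resulting law to a law in $\mathcal W$.

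Let $\theta^\star=\theta$. Consider the controller that applies the common $v_0$ and recovers $w_0$ from $x_1$. This identifies the atom, and hence $e_k(\theta)$. If $[C^ae_k(\theta)]_j>b_j$ for some $j$, the definition of $b$ provides a plan in $\mathcal S$ for which row $j$ of (4) fails. The controller follows that plan. In all other cases it follows a fixed plan in $\mathcal S$. This controller is causal and violates (2).

Thus, if $\mathcal S$ is safe, $b$ is finite and valid. ∎

**Remark 2. Comparison with [1].** Suppose the problem of [1], with its two-moment tightening, is feasible at $x_0$. The proof of [1, Thm. 1] shows that its solution, continued by zeros, is an admissible plan. By (i), the exact scheme is then feasible with the same $K$ and $N$. Part (iii) shows that fixing the margins in advance loses nothing among constraint sets that ignore the measurements and must be safe for every selection rule. It makes no claim about controllers that change the gain or update their constraints from data.

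### B. A finite implementation

Let Assumptions 1 and 2 hold. Since $\Theta$ is compact, there are $c_0\ge1$ and $\rho\in(0,1)$ with $\|A_{CL}(\theta)^i\|\le c_0\rho^i$ for all $\theta$ and $i$. Let $\mathcal V=\{u-Kx:x\in\mathcal X,\ u\in\mathcal U\}$. Let $\bar r$ bound $\|x\|$ on $\mathcal X$, $\|B(\theta)v\|$ on $\Theta\times\mathcal V$, and all $(\mathbb E\|w_k\|^2)^{1/2}$. Given $\varepsilon\in(0,1)$, set
$$\Gamma=\frac{c_0}{1-\rho},\qquad \Lambda=\Gamma\bar r\max_a\|C^a\|,\qquad \beta=\frac{\varepsilon\eta}2,\qquad \gamma=\frac{\eta(1-\rho)}{2\Lambda},$$
$$\Delta_p=\min_a\left[1-p_a-\frac1{1+(\kappa_a+\beta/(2\Lambda))^2}\right]>0,\qquad \delta=\frac{\beta\sqrt{\Delta_p}}{6\Gamma\Lambda}.$$
Choose $N$ with $\varepsilon(1+\gamma)^N\ge1$ and $M\ge0$ with $\Lambda\rho^M\le\eta/2$. Choose a finite $\Theta^\circ$ such that every $\theta\in\Theta$ has a neighbor $\theta^\circ\in\Theta^\circ$ with
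$$\|A_{CL}(\theta)-A_{CL}(\theta^\circ)\|\le\delta,\qquad \|(B(\theta)-B(\theta^\circ))v\|\le\delta\bar r\quad\text{for all }v\in\mathcal V.$$
Gridding a parameter set and checking a finite tail [18] are standard devices. Theorem 1 is what makes them work for the exact joint constraint.

**Theorem 3.** *(Finite scheme with a nearly maximal feasible region)* Under Assumptions 1 and 2, these choices give the following.

(i) The initialization is a finite convex feasibility problem. If it is feasible, then (12) is recursively feasible and the closed loop satisfies (2).

(ii) The set $\mathcal X_N$ of feasible initial states satisfies $(1-\varepsilon)\mathcal X_{\max}\subseteq\mathcal X_N\subseteq\mathcal X_{\max}$.

(iii) Problem (12) has $mN$ variables and $(N+M)|\Theta^\circ|$ or fewer linear inequalities per row of $F$ and $G$. As $\varepsilon\to0$, one can take $N=O(\log(1/\varepsilon))$, $M=O(1)$ and $|\Theta^\circ|=O(\varepsilon^{-3n_\theta/2})$, with no further dependence on $T$.

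*Proof.* (i) Convexity follows from Theorem 1. Valid margins are nonnegative, so feasibility implies that $x_0\in\mathcal X$ and that all applied or planned offsets at times in $\mathbb T$ lie in $\mathcal V$.

The initial plan is feasible for (12) at $k=0$. At time $k+1$, the shifted sequence inherits every constraint except the one at time $t=k+N+M$. Its offsets vanish from time $k+N$ on, so $\|\bar y^a_t(\theta)\|\le\Lambda\rho^M\le\eta/2$. Since $b^a_t(\theta)\le(1-\eta)\mathbf 1$ and $\beta\le\eta/2$, that constraint holds too.

By (3), both $\|z_k(\theta)\|$ and the $L^2$ norm of $e_k(\theta)$ are at most $\Gamma\bar r$. In particular, $\operatorname{tr}\Sigma^a_k(\theta)\le\Lambda^2$. Let $\theta^\circ$ be a neighbor of $\theta^\star$. Subtracting the recursions (3) gives
$$\|z_k(\theta^\star)-z_k(\theta^\circ)\|\le2\Gamma^2\bar r\delta,\qquad \|e_k(\theta^\star)-e_k(\theta^\circ)\|_{L^2}\le\Gamma^2\bar r\delta.$$
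So the difference $\Delta$ between the values of $\bar y^a_k+C^ae_k$ at $\theta^\star$ and at $\theta^\circ$ has $L^2$ norm at most $3\Gamma\Lambda\delta$. By (12), a violation of (4) implies
$$C^ae_k(\theta^\circ)\not\le b^a_k(\theta^\circ)+\tfrac\beta2\mathbf 1\qquad\text{or}\qquad\|\Delta\|>\tfrac\beta2.$$
The first event has probability at most $1-p_a-\Delta_p$ by (8), and probability zero if the covariance vanishes. The second has probability at most $(6\Gamma\Lambda\delta/\beta)^2=\Delta_p$. This proves (2).

(ii) Always following the initial plan is a feasible choice in (12). By (i), that plan is admissible, so $\mathcal X_N\subseteq\mathcal X_{\max}$.

Conversely, let $\hat v$ be admissible for $\hat x_0$, with nominal outputs $\hat y^a_k(\theta)$. By (10), $\hat x_0\in\mathcal X$ and $\hat v_k\in\mathcal V$. Put $s_{-1}=\varepsilon$ and
$$s_k=\min\{1,\varepsilon(1+\gamma)^k\},\qquad x_0=(1-\varepsilon)\hat x_0,\qquad v_k=(1-s_k)\hat v_k.$$
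Then $v_k=0$ for $k\ge N$. Also $0\le s_k-s_{k-1-i}\le\gamma(i+1)s_k$ for $0\le i\le k$. Expanding (3) therefore gives
$$\|\bar y^a_k(\theta)-(1-s_k)\hat y^a_k(\theta)\|\le\|C^a\|\,\bar r c_0\gamma s_k\sum_{i\ge0}(i+1)\rho^i\le\frac{\eta s_k}2.$$
Since $\beta\le\eta s_k/2$,
$$(1-\beta)\mathbf 1-\bar y^a_k(\theta)\ge(1-s_k)\big(\mathbf 1-\hat y^a_k(\theta)\big)+s_k(1-\eta)\mathbf 1.$$
By (10) and Assumption 2, the right side is a convex combination of two valid margins. It is valid by Theorem 1, so (11) holds.

(iii) The constant $\Delta_p$ is of order $\varepsilon$, so $\delta$ is of order $\varepsilon^{3/2}$. The counts follow. ∎

For a convex quadratic cost, (12) is a quadratic program. Its size grows exponentially with $n_\theta$, so it can be larger than the problem in [1].

### C. Average asymptotic cost bound

Let $T=\infty$ and $l(x,u)=x^\top Qx+u^\top Ru$, with $Q\succeq0$ and $R\succ0$. Under Assumption 1, let $J^\theta(x,\mathbf v)$ be the infinite-horizon noise-free cost of model $\theta$ from $x$, under $\mathbf v$ continued by zeros. It is a quadratic form in $(x,\mathbf v)$ with matrix $H(\theta)\succeq0$. Its state block $P(\theta)$ solves
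$$A_{CL}(\theta)^\top P(\theta)A_{CL}(\theta)-P(\theta)=-Q-K^\top RK.$$

Let $\tilde{\mathbf v}_k$ be the shifted previous solution. Put $h=\sup_{\theta\in\Theta}\inf_{\theta^\circ\in\Theta^\circ}\|H(\theta)-H(\theta^\circ)\|$, which is zero for the exact scheme. Following Badgwell's cost constraints [19], add to (12), for $k\ge1$ and $\theta\in\Theta^\circ$, the convex constraints
$$J^\theta(x_k,\mathbf v)+h\|\mathbf v-\tilde{\mathbf v}_k\|\big(\|\mathbf v-\tilde{\mathbf v}_k\|+2\|(x_k,\tilde{\mathbf v}_k)\|\big)\le J^\theta(x_k,\tilde{\mathbf v}_k). \tag{14}$$

**Theorem 4.** *(Average cost without a mismatch term)* Let Assumption 1 hold, and add (14) to a feasibly initialized scheme from Theorem 2 or 3. Recursive feasibility and (2) are preserved. If $\mathbb E[w_k\mid w_0,\dots,w_{k-1}]=0$ and $\operatorname{Var}[w_k]=\Sigma_w$ for all $k$, then, for any objective in (12),
$$\limsup_{t\to\infty}\frac1t\sum_{k=0}^{t-1}\mathbb E\,l(x_k,u_k)\le\operatorname{tr}\big(P(\theta^\star)\Sigma_w\big).$$

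*Proof.* The shifted sequence satisfies (14), so the earlier arguments apply. With $d=(0,\mathbf v-\tilde{\mathbf v}_k)$ and $\chi=(x_k,\tilde{\mathbf v}_k)$,
$$J^\theta(x_k,\mathbf v)-J^\theta(x_k,\tilde{\mathbf v}_k)=d^\top H(\theta)(d+2\chi).$$
By (14) and the definition of $h$, this is nonpositive for every $\theta\in\Theta$.

Let $V_k$ be the value of $J^{\theta^\star}$ at $x_k$ and the sequence chosen at time $k$. Then
$$V_{k+1}\le J^{\theta^\star}(x_{k+1},\tilde{\mathbf v}_{k+1})=V_k-l(x_k,u_k)+g_k^\top w_k+w_k^\top P(\theta^\star)w_k,$$
where $g_k$ depends only on $w_0,\dots,w_{k-1}$. Conditioning on these variables removes the linear term. Taking expectations and summing gives
$$\sum_{k<t}\mathbb E\,l(x_k,u_k)\le V_0+t\operatorname{tr}(P(\theta^\star)\Sigma_w).\qquad∎$$

The common terminal weight $P$ of [1] satisfies $P\succeq P(\theta^\star)$. The state-norm bound in [1, Thm. 2] contains $\operatorname{tr}(P\Sigma_w)$ together with terms caused by mismatch. The cost bound above is the average cost of the gain $K$ on the true plant. Never revising the plan also attains it, and the purpose of (14) is to allow revisions that benefit every model.

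## V. Illustrative examples

In both examples, $K=0$, $x_0=0$ and the noise is white with covariance $\sigma^2I$. The zero plan satisfies the input constraints.

### A. Joint constraints

Let $A(\theta)=0$, $n\ge3$ and
$$\mathcal X=\{x:|x_1|+|x_j|/\sqrt{n-1}\le1,\ j=2,\dots,n\}.$$
This set contains the centered ellipsoid with first semi-axis $1/\sqrt2$ and all other semi-axes $\sqrt{(n-1)/2}$. Markov's inequality bounds the violation probability by $4\sigma^2$. The exact scheme is thus feasible whenever $\sigma^2\le(1-p_x)/4$.

Both two-moment tightenings of [1] give an empty set once $\sigma^2>(1-p_x)/n$. The Chebyshev ellipsoid is then a ball of radius greater than one, whereas $|x_1|\le1$ on $\mathcal X$. For Boole's inequality, each of the $2(n-1)$ pairs of opposite rows would need one margin of at most one. By the sharpness of Cantelli's bound, the total risk under any allocation is at least $2(n-1)\sigma^2/(1+\sigma^2)>1-p_x$.

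The exact scheme therefore tolerates at least $n/4$ times the noise variance.

### B. Parametric uncertainty

Let $\mathcal X=[-1,1]^2$, $\Theta=[0,1]$ and
$$A(\theta)=\lambda\begin{bmatrix}0&\theta\\1-\theta&0\end{bmatrix},\qquad 0<\lambda\le1.$$
Since $A(\theta)^2=\lambda^2\theta(1-\theta)I$, we have $\mathbb E\|e_k(\theta)\|^2\le3\sigma^2/(1-1/16)<4\sigma^2$. If $\sigma^2\le(1-p_x)/4$, Assumptions 1 and 2 hold and both of our schemes are feasible, for all $\lambda$ and $T$.

The recursive covariance bound of [1] satisfies $X_{k+1}\succeq A(\theta)X_kA(\theta)^\top+\sigma^2I$ at $\theta=0$ and $\theta=1$. Both diagonal entries of $X_k$ are therefore at least $\sigma^2\sum_{i<k}\lambda^{2i}$. For any $\sigma>0$, the tightened set of [1] is empty when $\lambda$ is close to one and $k$ is large. At $\lambda=1$ there is no common quadratic Lyapunov function, because $A(1)A(0)$ has eigenvalue one.

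## VI. Conclusions

Joint linear chance constraints with known mean and covariance are convex in their right-hand side, at every probability level in $(0,1)$. For a fixed gain, this gives an indirect-feedback MPC scheme whose feasibility condition is exact under constant parametric uncertainty and correlated noise. Under Assumptions 1 and 2, a finite version approaches the maximal region of the policy class. A compact exact semidefinite representation of the valid margins, and the simultaneous design of the gain, are left open.

## VII. Appendix

### A. Proof of Theorem 1

Each worst-case probability is certified by an inscribed ellipsoid. We test the ellipsoids for $b^0$ and $b^1$ against the worst-case law for the intermediate margin.

Write $\Sigma=SS^\top$, where $S$ has full column rank $r\ge1$. Call a law on $\mathbb R^r$ *standard* if it has mean zero and covariance $I_r$. For a closed set $\mathcal P$, let $\varphi(\mathcal P)$ be the supremum of $\Pr(\xi\notin\mathcal P)$ over standard laws, and define $\kappa(\mathcal P)$ as in (5).

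The vectors $y$ in (5) are exactly the vectors $S\xi$ with $\xi$ standard. Hence $\varphi(b;\Sigma)=\varphi(\mathcal P_b)$, where $\mathcal P_b=\{\xi:S\xi\le b\}$. This set is closed and convex and contains no line. The Gaussian law shows that $\varphi(\mathcal P_b)>0$.

For an ellipsoid $\mathcal E=c+L\mathbb B$ with $L$ invertible, the number
$$\psi(\mathcal E)=\mathbb E\|L^{-1}(\xi-c)\|^2=\operatorname{tr}\big((LL^\top)^{-1}\big)+\|L^{-1}c\|^2 \tag{15}$$
is the same for all standard laws. If $\psi(\mathcal E)<1$, the origin is interior to $\mathcal E$. Markov's inequality gives
$$\mathcal E\subseteq\mathcal P\quad\Longrightarrow\quad\varphi(\mathcal P)\le\psi(\mathcal E). \tag{16}$$

*Proof of (7).* For $i=0,1$, Lemma 2 gives an ellipsoid $\mathcal E_i\subseteq\mathcal P_{b^i}$ with $\psi(\mathcal E_i)=\varphi(b^i;\Sigma)<1$. The polyhedron $\mathcal P=\mathcal P_{(1-t)b^0+tb^1}$ contains the Minkowski combination $(1-t)\mathcal E_0+t\mathcal E_1$, so it has the origin in its interior. Let $\bar\kappa>0$ be the right side of (7), and suppose that $\kappa(\mathcal P)<\bar\kappa$.

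We may assume $\kappa(\mathcal P)>0$. To see this, consider the function $\lambda\mapsto\varphi(\lambda\mathcal P)$ for $\lambda>0$. It is lower semicontinuous, by Fatou's lemma and the openness of the complement of $\mathcal P$. It is upper semicontinuous where it equals one. It is also upper semicontinuous elsewhere, by scaling the ellipsoid of Lemma 2 and using (16). Finally, it tends to zero as $\lambda\to\infty$. So if $\kappa(\mathcal P)=0$, we can replace $\mathcal P$ by a larger set $\lambda\mathcal P$ with $0<\kappa(\lambda\mathcal P)<\bar\kappa$.

Put $\varphi=\varphi(\mathcal P)$ and $\kappa=\kappa(\mathcal P)$, and apply Lemma 2 to $\mathcal P$. Change coordinates affinely so that its ellipsoid becomes $\mathbb B$. This preserves Minkowski convex combinations. The extremal law becomes $(1-\varphi)\delta_0+\varphi\mu$, with $\mu$ supported on unit vectors in $\partial\mathcal P$.

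At such a unit vector $\zeta$, a supporting hyperplane of $\mathcal P$ also supports $\mathbb B$. Hence $\mathcal P\subseteq\{\xi:\zeta^\top\xi\le1\}$. Writing $\mathcal E_i=c_i+L_i\mathbb B$ in the new coordinates, we obtain
$$(1-t)\big(c_0^\top\zeta+\|L_0^\top\zeta\|\big)+t\big(c_1^\top\zeta+\|L_1^\top\zeta\|\big)\le1\qquad\text{for }\zeta\in\operatorname{supp}\mu.$$
The expectation defining $\psi(\mathcal E_i)$ may be computed under the extremal law. It therefore equals the number $\varphi'$ of Lemma 3 for $(c_i,L_i)$. Integrating against $\mu$ and applying that lemma to both terms gives
$$\varphi(1+\kappa\bar\kappa)\le1=\varphi(1+\kappa^2).$$
Since $\kappa>0$, this yields $\bar\kappa\le\kappa$, a contradiction.

*Remaining claims.* If $\varphi(b;\Sigma)<1$, the ellipsoid of Lemma 2 contains the origin, so $b\ge0$. Markov's inequality then gives $\varphi(b+s'\mathbf 1;\Sigma)\le\operatorname{tr}\Sigma/s'^2$ for $s'>0$. For large $s'$, (7) implies
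$$\kappa(b+s\mathbf 1;\Sigma)\ge\Big(1-\frac s{s'}\Big)\kappa(b;\Sigma)+\frac s{s'}\sqrt{\frac{s'^2}{\operatorname{tr}\Sigma}-1}.$$
Letting $s'\to\infty$ proves (8). The sets (6) are convex by (7). They are closed because each map $b\mapsto\Pr(y\not\le b)$ is lower semicontinuous. ∎

*The claims of Remark 1.* Let $\varphi=\varphi(b;\Sigma)<1$ and $\kappa=\kappa(b;\Sigma)$. Take $c+L\mathbb B$ and $\mu$ from Lemma 2, with $L\succ0$. Assign each contact point to one nonzero row that is active there, and let $\pi_j$ be the $\mu$-mass assigned to row $j$.

In the coordinates used above, row $j$ of $\mathcal P_{b'}$ reads $\zeta^\top\xi\le(b'_j-S_jc)/(b_j-S_jc)$, where $\zeta$ is its contact point. If $\varphi(b';\Sigma)<1$, Lemma 3 applied to the ellipsoid of $\mathcal P_{b'}$ gives
$$\kappa(b';\Sigma)\le\kappa+\frac1{\kappa\varphi}\sum_{j:\pi_j>0}\pi_j\frac{b'_j-b_j}{b_j-S_jc}. \tag{17}$$

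Every element of (9) is valid by (16). Conversely, let $b$ be valid and put $s=\|L^{-1}c\|<1$. Then $(1-s)L\mathbb B\subseteq c+L\mathbb B\subseteq\mathcal P_b$, and
$$\operatorname{tr}L^{-2}=\varphi-s^2\le(1-s)^2\frac{\varphi}{1-\varphi},$$
the last step being equivalent to $(\varphi-s)^2\ge0$. So the matrix $(1-s)L/\sqrt{p_a}$ shows that $b/\sqrt{p_a}$ belongs to (9).

### B. Lemmas

**Lemma 1.** *(Realizing a law)* Let $y$ be a linear function of finitely many $w_k$. Every law with mean zero and the covariance of $y$ is the law of $y$ under some element of $\mathcal W$.

*Proof.* Under the Gaussian law in $\mathcal W$, write $w_k=Y_ky+r_k$, with the sequence $(r_k)$ independent of $y$. Replace $y$ by a vector $y'$ that has the desired law and is independent of $(r_k)$. All joint first and second moments are unchanged. The new noise therefore has its law in $\mathcal W$, and the given linear function of it equals $y'$ in mean square. ∎

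The next lemma is a form of classical moment duality [9], [10].

**Lemma 2.** *(Extremal ellipsoid and law)* Let $\mathcal P\subset\mathbb R^r$ be closed and convex, contain no line, and have $\varphi=\varphi(\mathcal P)\in(0,1)$. There is an ellipsoid $\mathcal E=c+L\mathbb B\subseteq\mathcal P$ with $\psi(\mathcal E)=\varphi$. There is also a standard law $(1-\varphi)\delta_c+\varphi\mu$, where $\mu$ is a probability measure on $\partial\mathcal E\cap\partial\mathcal P$.

*Proof.* The supremum of $\Pr(\xi\notin\mathcal P)$ is a bounded concave function of the prescribed moments $(\mathbb E\xi,\mathbb E\xi\xi^\top)$. The point $(0,I_r)$ is interior to its domain, so an affine majorant touches it there. Evaluating that majorant at point masses gives a polynomial $g$ of degree at most two such that $g\ge0$ everywhere, $g\ge1$ off $\mathcal P$, and $\mathbb Eg=\varphi$ for all standard laws.

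Since $g\ge0$, we can write $g(\xi)=(\xi-c)^\top Z(\xi-c)+g_0$, with $Z\succeq0$ and $0\le g_0\le\varphi<1$. The nonempty set $\{g<1\}$ lies in $\mathcal P$ and so contains no line. Hence $Z\succ0$.

The function $(g-g_0)/(1-g_0)$ is also nonnegative and at least one off $\mathcal P$. Thus $\varphi\le(\varphi-g_0)/(1-g_0)$, which forces $g_0=0$. Since $\mathcal P$ is closed, $\mathcal E=\{g\le1\}$ is the required ellipsoid.

Take standard laws along which $\Pr(\xi\notin\mathcal P)\to\varphi$. The nonnegative function $g-1_{\mathcal P^c}$ then has expectation tending to zero. It dominates $(g-1)_+$, so $\|\xi\|^2$ is uniformly integrable along this sequence.

Pass to weak limits of the restrictions to $\mathcal P$ and to $\mathcal P^c$. Their masses are $1-\varphi$ and $\varphi$, and their sum is standard. The first limit integrates $g$ to zero, so it is $(1-\varphi)\delta_c$. The second is supported on the closure of $\mathcal P^c$, where $g\ge1$, and it integrates $g$ to $\varphi$. It is therefore supported on $\partial\mathcal E\cap\partial\mathcal P$. ∎

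**Lemma 3.** *(Mean support of an ellipsoid)* Let $\zeta$ be a random unit vector, $\varphi\in(0,1)$, $c\in\mathbb R^r$ and $L$ invertible. Suppose that
$$\varphi'=(1-\varphi)\|L^{-1}c\|^2+\varphi\,\mathbb E\|L^{-1}(\zeta-c)\|^2$$
lies in $(0,1)$. With $\kappa=\sqrt{(1-\varphi)/\varphi}$ and $\kappa'=\sqrt{(1-\varphi')/\varphi'}$,
$$\mathbb E\big[c^\top\zeta+\|L^\top\zeta\|\big]\ge\varphi(1+\kappa\kappa').$$

*Proof.* Put $\alpha=L^\top\zeta$ and $\omega=L^{-1}(\zeta-c)$. Let $(\tilde\zeta,\tilde\alpha,\tilde\omega)$ be an independent copy of $(\zeta,\alpha,\omega)$. Since $\zeta$ and $\tilde\zeta$ are unit vectors,
$$\alpha^\top(\omega-\tilde\omega)=\tfrac12\|\zeta-\tilde\zeta\|^2=-\tilde\alpha^\top(\omega-\tilde\omega).$$
If $\zeta\ne\tilde\zeta$, reflect $\tilde\alpha$ in the hyperplane orthogonal to $\omega-\tilde\omega$. The inner product of the reflected vector with $\alpha$ is at most $\|\alpha\|\|\tilde\alpha\|$. This gives
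$$\tfrac12\|\zeta-\tilde\zeta\|^4\le\big(\|\alpha\|\|\tilde\alpha\|-\alpha^\top\tilde\alpha\big)\,\|\omega-\tilde\omega\|^2,$$
which also holds when $\zeta=\tilde\zeta$.

Write $\bar\zeta=\mathbb E\zeta$, $\tau=\mathbb E\|\alpha\|$, $\sigma=\|\mathbb E\alpha\|$ and $\nu^2=\mathbb E\|\omega-\mathbb E\omega\|^2$. Then
$$\mathbb E\|\zeta-\tilde\zeta\|^2=2(1-\|\bar\zeta\|^2),\qquad \mathbb E\big[\|\alpha\|\|\tilde\alpha\|-\alpha^\top\tilde\alpha\big]=\tau^2-\sigma^2,\qquad \mathbb E\|\omega-\tilde\omega\|^2=2\nu^2.$$
Take square roots in the pointwise inequality, take expectations, and apply the Cauchy–Schwarz inequality. The result is
$$1-\|\bar\zeta\|^2\le\nu\sqrt{\tau^2-\sigma^2}. \tag{18}$$

Let $d=c^\top\bar\zeta$. We have $d=(\mathbb E\alpha)^\top L^{-1}c$ and $\|\bar\zeta\|^2-d=(\mathbb E\alpha)^\top\mathbb E\omega$. Therefore, in $\mathbb R^2$,
$$\big\|(\kappa d,\ \|\bar\zeta\|^2-d)\big\|\le\sigma\sqrt{\kappa^2\|L^{-1}c\|^2+\|\mathbb E\omega\|^2}. \tag{19}$$
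Add (18) and (19). The triangle inequality on the left and the Cauchy–Schwarz inequality on the right give
$$\|(\kappa d,\ 1-d)\|\le\tau\sqrt{\kappa^2\|L^{-1}c\|^2+\mathbb E\|\omega\|^2}=\tau\sqrt{\varphi'/\varphi}.$$

The vector $(\kappa'-\kappa,\ 1+\kappa\kappa')$ has norm $1/\sqrt{\varphi\varphi'}$. Its inner product with $(\kappa d,\ 1-d)$ equals $1+\kappa\kappa'-d/\varphi$. Hence $1+\kappa\kappa'-d/\varphi\le\tau/\varphi$, that is, $d+\tau\ge\varphi(1+\kappa\kappa')$. ∎
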